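# Labels, Batches, and Sufficiency: The Minimax Risk of Learning From Sufficient Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient label records whether two examples belong to the same class. Duan, Chang and Príncipe proved that, in a binary setting, such labels identify the optimal body of a classifier. They left open the multi-class case and the number of examples required. We answer both questions for classification error, without assumptions on the data distribution. Suppose examples arrive in batches of size $b$, every pair within a batch carries a sufficient label, and the body has $K$ possible outputs. We determine the minimax excess risk up to absolute constants, for every $b$ and $K$, once the number $n$ of batches exceeds a polynomial threshold. The risk first decays as $\sqrt{K/b}\,(\ln\ln n)^2/(\ln n)^{5/2}$ and eventually stops at $(\ln b)^2/b^3$. If there are at most $c$ classes, the risk tends to zero exactly when $b\ge c$, at the rate $b^{-1/2}n^{-1/(2c)}$. The optimal learner averages, across batches, a polynomial whose roots are the sizes of the same-class groups.

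## 1 Introduction

Suppose an annotator sorts a handful of examples into groups of the same class, names none of the groups, and moves on to the next handful. Can the best hidden representation for classification be found from such data? If so, how many examples does it take?

Duan et al. (2023) proposed that it can, and at little cost. They called a same/different bit a *sufficient label*, by analogy with a sufficient statistic. Their method trains the body of a network on these bits, freezes it, and fits a head on a few full labels. They proved sufficiency for two classes and the hinge loss, under a separability assumption. For more classes they gave experiments, using both pairs and batches of 128 examples, in which the sample complexity was comparable to that of supervised learning. A multi-class theory and a finite-sample analysis were left to future work.

We show that both questions are governed by the number of examples compared with one another. There are two critical batch sizes, and they are far apart. Excess error $\varepsilon$ becomes *attainable* at batch size about $\varepsilon^{-1/3}$. It becomes attainable *from polynomially many examples* only at batch size about $\varepsilon^{-2}$. A polylogarithmic factor beyond that, the usual guarantee for full labels already holds.

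**Contributions**

1. We find the minimax excess risk of choosing a body from sufficient labels, up to absolute constants, when the number of classes is unrestricted.
2. For $c$ classes, we show that batches of size $c$ are necessary and sufficient for consistency, and we find the rate.
3. For an arbitrary graph of comparisons, we show that the accuracy with which the data distribution determines the risk depends only on the largest connected component.

**Paper Structure**

Section 2 gives the model, the algorithm and the main results. Section 3 treats general comparison graphs and problems with little noise. Section 4 discusses related work, and Section 5 concludes. All proofs are in the appendices.

## 2 A Minimax Theory of Learning From Sufficient Labels

### 2.1 Notations and Settings

#### 2.1.1 Some Notations

Write $[K]=\{1,\dots,K\}$. For a finite vector $a$, let $p_i(a)=\sum_y a_y^i$ be its $i$th power sum. The letter $C$ denotes an absolute constant that may change between occurrences. The relations $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

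#### 2.1.2 Data and Sufficient Labels

Examples $(X,Y)$ are drawn independently from an unknown distribution $P$ with finitely many classes.

**Definition (Sufficiently-labeled batch).** A batch of size $b$ consists of the inputs $X_1,\dots,X_b$ of $b$ independent examples, together with the bits $\mathbb 1(Y_i=Y_{i'})$ for all $i,i'\in[b]$.

The learner receives $n$ independent batches. The case $b=2$ is the sufficiently-labeled data of Duan et al. Larger $b$ corresponds to one pass of their online procedure.

#### 2.1.3 Model and Risk

A *body* is a map $h$ from inputs to $[K]$, and its level sets are its *cells*. A *head* assigns a class to each cell. Equivalently, it is a linear output layer on the one-hot encoding of $h$. Examples of bodies are quantized representations and $K$-way classifiers whose outputs have not yet been named.

The risk of a body is its error under the best head:
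$$
R(h)=\min_g\Pr\big(g(h(X))\ne Y\big)=1-\sum_{j=1}^K\max_y a_{jy},
\qquad a_{jy}=\Pr(h(X)=j,\ Y=y). \tag{1}
$$

As in the first step of the method of Duan et al., the learner must choose $\hat h$ from a given set $\mathbb H$ of bodies, using sufficient labels alone.

Let $\mathcal E_c(n,b,K,d)$ be the infimum of the $\varepsilon$ with the following property. For every $\mathbb H$ with $\ln|\mathbb H|\le d$, some learner satisfies
$$
\Pr\Big(R(\hat h)-\min_{h\in\mathbb H}R(h)>\varepsilon\Big)\le\tfrac14
$$
for every $P$ with at most $c$ classes. We write $\mathcal E(n,b,K,d)$ when the number of classes is unrestricted. Throughout, $b,K\ge2$ and $d\ge1$.

### 2.2 How to Learn From Batches

By (1), it suffices to estimate the largest class mass in each cell. Fix a cell, let $a=(a_y)$ be its class masses, and let $N_y$ count the examples of a batch that lie in the cell and have class $y$. The learner sees the nonzero counts, but not which class each belongs to.

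The quantity $\max a$ is the largest zero of
$$F_a(z)=\prod_y(1-a_y/z).$$
If the batch size is Poisson with mean $\mu$, the counts are independent. Then $\prod_y(1-N_y/(\mu z))$ is an unbiased estimate of $F_a(z)$. It does not involve class names, so it can be averaged across batches.

The algorithm has an integer parameter $k$ with $200\le k\le b/200$. Set
$$
B=\lceil 600^2(1+kK/b)\rceil,\quad \mu=\frac bB,\quad n_0=B^{94k},\quad
\eta=2\sqrt{\frac{e^k}{n_0}},\quad w_S=\sqrt{\frac{S}{\mu k}} .
$$
We have not optimized the constants.

**Step 1 (Averaging).** Take $n_0$ batches. For each, draw $M\sim\mathrm{Poisson}(\mu)$ and keep its first $\min(M,b)$ examples. Let $\hat F(z)$ be the average of $\prod_y(1-N_y/(\mu z))$ over these batches. Let $\tilde t=\max_yN_y/\mu$ in the first of them.

**Step 2 (Fitting).** A candidate consists of a number $S\in\{1/K,2/K,\dots,1\}$ and a finite nonnegative vector $a'$ with $p_1(a')\le S$. Writing $t'=\max a'$, accept the candidate if
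$$
|\hat F(z)/F_{a'}(z)-1|\le\eta\quad\text{whenever }\operatorname{Re}z\ge t'+2w_S, \tag{2}
$$
$$
|\tilde t-t'|\le 2\big(3St'/\mu^2+S/\mu^3\big)^{1/4}. \tag{3}
$$
Return $t'$ for an accepted candidate with the smallest $S$, or $0$ if none is accepted.

**Step 3 (Selecting).** Repeat Steps 1 and 2 on $\lceil8(d+\ln 4K)\rceil$ disjoint sets of batches, and take the median estimate for each cell of each body. Return a body whose medians have the largest sum.

Our guarantees concern the amount of data. We make no claim about running time.

### 2.3 Overview of Theoretical Results

Section 2.4 shows that this algorithm, supplemented by a plug-in rule when $k$ would be too small, is minimax optimal. Section 2.5 gives the rate for a fixed number of classes. Section 2.6 identifies the batch size at which sufficient labels match full labels.

### 2.4 Finding the Best Body With Sufficient Labels

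**Theorem 1.** *Let $n\ge(K+d)^2$, and define*
$$
\kappa=2+\min\left\{b,\ \frac{\ln n}{\ln\big(e+K(\ln n)/b\big)}\right\}.
$$
*Then*
$$
\mathcal E(n,b,K,d)\ \asymp\ \frac{\ln^2\kappa}{\kappa^3}\,\min\left\{1,\sqrt{\frac{K\ln n}{b}}\right\}.
$$
*The lower bound holds with two bodies and $O(K\kappa)$ classes.*

There are three regimes.

| Number of batches | Minimax excess risk |
|---|---|
| $\ln n\le b/K$ | $\sqrt{K/b}\;(\ln\ln n)^2/(\ln n)^{5/2}$ |
| $b/K\le\ln n\le b\ln K$ | $(\ln\kappa)^2/\kappa^3$ |
| $\ln n\ge b\ln K$ | $(\ln b)^2/b^3$ |

Thus no fixed batch size is sufficient for all classification problems. With unlimited data, the smallest batch size that attains excess error $\varepsilon$ has order
$$\varepsilon^{-1/3}\ln^{2/3}(1/\varepsilon),$$
independently of $K$ and $d$.

#### Interpretation

Informally, the data determine about $\kappa$ power sums of the class masses in each cell. If far fewer than $\kappa$ classes compete for the top place, these power sums locate the largest mass very accurately. In a hard cell, the leading class therefore holds at most about a $1/\kappa$ share. This accounts for one factor of $1/\kappa$.

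A polynomial of degree $\kappa$ separates one point from about $\kappa$ smaller points once it lies beyond them by a fraction $(\ln\kappa/\kappa)^2$ of their spread. This accounts for the other two powers and for the logarithm.

Finally, in a large batch, classes can be told apart by their counts unless their masses are close. Their relative spread is then limited to about $\sqrt{K\ln n/b}$, which is the last factor.

### 2.5 Having $c$ Classes Means Needing Batches of Size $c$

**Theorem 2.** *Let $c\ge2$ and $n\ge1$.*

1. *If $b<c$, then $\mathcal E_c(n,b,K,d)\ge \dfrac1{8(b+1)^3}$.*
2. *If $b\ge c$, then $\mathcal E_c(n,b,K,d)\asymp b^{-1/2}n^{-1/(2c)}$, with constants depending only on $c$, $K$ and $d$.*

The sufficiency of pairs for two classes is the case $b=c=2$. Three classes need triples, and on the order of $\varepsilon^{-6}$ of them.

### 2.6 Large Batches Are as Good as Full Labels

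The *plug-in rule* fits a separate head in each batch. That is, it maximizes the average over batches of $\frac1b\sum_j\max_yN_{jy}$, where $N_{jy}$ counts the examples in cell $j$ with class $y$. Its analysis is elementary.

**Proposition 3.** *With probability at least $3/4$, the plug-in rule has excess risk at most*
$$\sqrt{\frac Kb}+\sqrt{\frac{2(d+\ln8)}{nb}} .$$

With $b=\lceil4K/\varepsilon^2\rceil$, a total of $O((K+d)/\varepsilon^2)$ examples suffices. This is the usual guarantee for full labels.

Theorem 1 shows how quickly it is lost for smaller batches. Put $r=K/(b\varepsilon^2)$. Within the first regime of the table, and for large $r$, the required number of batches satisfies
$$\ln n\asymp r^{1/5}(\ln r)^{4/5}.$$
In particular, fix $K$ and $d$, and let $n$ be any fixed positive power of $1/\varepsilon$. As $\varepsilon\to0$, the smallest batch size that attains excess error $\varepsilon$ has order
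$$
\frac{K}{\varepsilon^2}\cdot\frac{(\ln\ln(1/\varepsilon))^4}{\ln^5(1/\varepsilon)},
$$
with constants depending on that power.

## 3 More General Comparison Graphs

In discussing privacy, Duan et al. consider several ways of pairing individuals, from a perfect matching to the complete graph. In general, we can place independent examples on the vertices of a finite graph, and reveal the inputs and one sufficient label per edge. Call two distributions *equivalent* if they give this observation the same law.

**Proposition 4.** *Suppose the largest connected component of the graph has $b\ge2$ vertices.*

1. *If $P$ and $P'$ are equivalent, then every body satisfies*
$$|R_P(h)-R_{P'}(h)|\le C\,\frac{\ln^2b}{b^3}\,\big(R_P(h)+R_{P'}(h)\big).$$
2. *For every $\alpha\in(0,1]$ there are equivalent $P,P'$ and two bodies, with all four risks at most $\alpha$, that $P$ and $P'$ rank in opposite orders by a margin $\gtrsim\alpha\ln^2b/b^3$.*

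The unavoidable loss therefore scales with the error of the bodies being compared.

Our lower bounds do not contradict the experiments of Duan et al. Their benchmarks are far from the worst case. Their pairs and batches also reuse the same examples, which joins the comparisons into large components.

## 4 Related Work

### 4.1 Learning From Comparisons

**Pairwise labels.** Bar-Hillel and Weinshall (2003) related multi-class learning to the binary problem of predicting equivalence. Hsu et al. (2019) gave a practical multi-class method. Bao et al. (2022) proved an excess risk bound of order $n^{-1/4}$ for two classes, and noted the lack of a multi-class theory. Their exponent agrees with the case $b=c=2$ of Theorem 2.

Pairs reveal only inner products of class-probability vectors, which leaves a known rotational ambiguity. Nguyen et al. (2023) resolve it by assuming anchor examples or sufficiently scattered class probabilities. We make no such assumption. To our knowledge, no earlier work gives the minimax risk for more than two classes, or its dependence on the batch size.

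**Hidden correspondences.** Chen et al. (2026) study data in which the labels are visible but their matching to inputs is hidden, with learning from label proportions as a special case. There the class names are known, and square-root rates are possible. Here the groups are known and their names are hidden.

### 4.2 Estimation From Moments

**Grouped samples.** A mixture of $c$ arbitrary components is identified by groups of $2c-1$ observations from a common component (Rabani et al., 2014; Vandermeulen and Scott, 2019). Tian et al. (2017) and Vinayak et al. (2019) estimate a population of binomial parameters from a few trials each, and also find an error floor. In our problem the class masses enter through unweighted power sums, so $c$ of these suffice by Newton's identities. The fact that each class counts exactly once is also what produces the exponent $3$.

**Unknown group actions.** Hiding the names applies a fresh unknown permutation to each batch. This resembles multi-reference alignment and orbit recovery (Bandeira et al., 2020, 2023). Our divergence bound adapts the moment expansion and the use of Jensen's inequality from that literature. Rates whose exponent depends on the number of components are familiar from mixture estimation (Wu and Yang, 2020).

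**Other tools.** The Chebyshev estimate of order $(\ln m/k)^2$ in Lemma 5 is familiar from the Lanczos method (Kuczyński and Woźniakowski, 1992). The quadrature step in Lemma 6 follows the topological method of Kane (2015). Proposition 3 parallels bounds in multi-task representation learning (Maurer et al., 2016), with batches in the role of tasks.

## 5 Conclusion

We determined how well the body of a classifier can be chosen from sufficient labels. In the worst case, pairs are sufficient only for two classes. Approximate sufficiency needs only small batches, whereas the sample efficiency of full labels needs batches of size nearly $K/\varepsilon^2$.

Our results concern classification error, finite sets of bodies, and bodies with finitely many outputs. The sharp joint dependence on $c$ and $K$ remains open, as does the range $n<(K+d)^2$.

## Appendix A. Two Lemmas on Power Sums

Let $T_q$ be the Chebyshev polynomial of degree $q$. For $0\le x\le2$,
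$$T_q(1+2x)=\cosh(2q\operatorname{arsinh}\sqrt x)\ge\tfrac12e^{q\sqrt x}. \tag{4}$$
Let $\|Q\|$ denote the sum of the absolute values of the coefficients of a polynomial $Q$. This norm is submultiplicative, and it bounds $|Q|$ on $[0,1]$.

**Lemma 5.** *Let $k,m\ge1$ be integers. Let $v,v'$ have entries in $[0,1]$, with $\max v=1$ and $p_1(v')\le m$. If $|p_i(v)-p_i(v')|\le2^{-40k}$ for $1\le i\le47k$, then*
$$1-\max v'\le\frac{2\ln^2(4m)}{k^2}\min\Big\{1,\frac mk\Big\}.$$

*Proof.* In each of two cases we choose $\delta$ no larger than the claimed bound and suppose, for a contradiction, that $\max v'\le\tau:=1-\delta$. We then construct a polynomial $Q$ such that
$$
\deg Q\le3k,\qquad\|Q\|\le2^{20k},\qquad Q(1)\ge2m,\qquad |Q(v'_y)|\le1\ \text{ whenever }v'_y\ge\tfrac12. \tag{5}
$$

*Case $m\ge k$.* Let $\delta=\ln^2(4m)/k^2$. If $\delta>1/2$, the claim is trivial. Otherwise take $Q(x)=T_k(2x/\tau-1)$. It is bounded by $1$ on $[0,\tau]$, and $Q(1)\ge T_k(1+2\delta)\ge2m$ by (4). It is half a product of $k$ factors $(4/\tau)(x-r_i)$ with $r_i\in[0,1]$, so $\|Q\|\le16^k$.

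*Case $m<k$.* Let $\lambda=(m/k)^3/4$ and $\delta=\lambda\ln^2(4m)/m^2$. Then $\delta\le2\lambda\le1/2$, so $I=[\tau-\lambda,\tau]$ lies in $[0,1]$. Let $Z$ be the set of entries of $v'$ in $[1/2,\tau-\lambda)$. Since $p_1(v')\le m$, we have $|Z|\le2m$. Take
$$Q(x)=T_m\Big(1+\frac{2(x-\tau)}\lambda\Big)\prod_{z\in Z}\frac{x-z}{\tau-z}.$$
This polynomial vanishes on $Z$ and is bounded by $1$ on $I$. By (4), $Q(1)\ge T_m(1+2\delta/\lambda)\ge2m$. It is a product of at most $3m$ linear factors, each of norm at most $8/\lambda$. Using $m\ln(k/m)\le k/e$, we get
$$\|Q\|\le(32k^3/m^3)^{3m}\le2^{15k}e^{9k/e}\le2^{20k}.$$

*Conclusion.* Given (5), let $U(x)=x^{40k+1}Q(x)^2$. Then $U\ge0$ on $[0,1]$, and $U(1)\ge4m^2$. Every entry $x$ of $v'$ has $U(x)\le x$. For $x\ge1/2$ this is the last part of (5), and for $x<1/2$ it follows from the bound on $\|Q\|$. Hence
$$\sum_yU(v_y)-\sum_yU(v'_y)\ge4m^2-m\ge3.$$
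But $U$ has no constant term, has degree at most $47k$, and has norm at most $2^{40k}$. By hypothesis, the left side is therefore at most $1$. ∎

**Lemma 6.** *For every $k\ge1$ there are $N\le9k$ and $u,v\in[0,1]^N$ such that $p_i(u)=p_i(v)$ for all $i\le k$, and*
$$\max u-\max v\ge\frac{\ln^2(2k)}{6k^2}.$$

*Proof.* Define $\delta>0$ by $T_k(1+\delta)=2k$. Since $1+\delta=\cosh(\operatorname{arcosh}(2k)/k)$, we have $\delta\ge\ln^2(2k)/(2k^2)$. Since $T_k(2)\ge1+k^2\ge 2k$, we have $\delta\le1$.

Let $x_i=\cos(i\pi/k)$ for $0\le i\le k$. Lagrange interpolation gives weights $\ell_i$ such that $f(1+\delta)=\sum_i\ell_if(x_i)$ whenever $\deg f\le k$. The sign of $\ell_i$ is $(-1)^i=T_k(x_i)$, so $\sum_i|\ell_i|=2k$.

Let $u$ consist of the point $1+\delta$ together with $m_i=2+\lceil|\ell_i|\rceil$ copies of each $x_i$. Its length is $N\le5k+4\le9k$. For $\deg f\le k$,
$$\sum_yf(u_y)=\sum_i(m_i+\ell_i)f(x_i)=:\Lambda(f).$$
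All weights $m_i+\ell_i$ are at least $2$, and $\Lambda(1)=N$.

Let $V=\{f:\deg f\le k,\ \Lambda(f)=0\}$, with any Euclidean structure. We will find $v\in[-1,1]^N$ such that $\sum_yf(v_y)=0$ for all $f\in V$. Then $u$ and $v$ have the same power sums up to order $k$, and the map $x\mapsto(x+1)/3$ finishes the proof.

Let $f\in V$ be nonzero, and let $M(f)$ be its maximum on $[-1,1]$. Then $M(f)>0$, since otherwise $f$ would vanish at all $k+1$ nodes. Put $g=M(f)-f\ge0$.

Bernstein's inequality in $L^1$ states that $\int_0^{2\pi}|\psi'|\le k\int_0^{2\pi}|\psi|$ for every trigonometric polynomial $\psi$ of degree at most $k$ (Zygmund, 1959, Chapter X). The trapezoidal rule at the angles $i\pi/k$ is exact for $g(\cos\theta)$. So the total variation of $f$ on $[-1,1]$ satisfies
$$
\operatorname{Var}(f)\le k\int_0^\pi g(\cos\theta)\,d\theta\le\pi\sum_ig(x_i)\le\frac\pi2\Lambda(g)=\frac\pi2NM(f).
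$$

Let $\nu_f$ be the probability measure on $[-1,1]$ with density proportional to $e^f$. For $y\in[N]$, let $v_y(f)$ be its quantile at level $(y-\frac12)/N$. These points depend continuously on $f\in V$. Their empirical distribution function is within $1/(2N)$ of that of $\nu_f$. Integration by parts gives
$$
\sum_yf(v_y(f))\ge N\int f\,d\nu_f-\tfrac12\operatorname{Var}(f)\ge N\Big(\int f\,d\nu_f-\frac\pi4M(f)\Big).
$$

As $\beta\to\infty$, the integral $\int f\,d\nu_{\beta f}$ increases to $M(f)$. By Dini's theorem the convergence is uniform on the unit sphere of $V$, where $M$ is bounded away from zero. So the last display is positive on a sufficiently large sphere.

Consider the continuous vector field that sends $f$ to the functional $g\mapsto\sum_yg(v_y(f))$ on $V$. It points outward on that sphere. By Brouwer's theorem it has a zero, which gives the required $v$. ∎

## Appendix B. Proof of Proposition 3

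Fix $h$, and let $s_j=\sum_ya_{jy}$. In one batch,
$$
0\le\mathbb E\max_y\frac{N_{jy}}b-\max_ya_{jy}\le\Big(\sum_y\operatorname{Var}\frac{N_{jy}}b\Big)^{1/2}\le\sqrt{\frac{s_j}b}.
$$
So the expected plug-in score exceeds $1-R(h)$ by an amount between $0$ and $\sqrt{K/b}$.

Changing one example changes the score by at most $1/(nb)$. By McDiarmid's inequality and a union bound, with probability at least $3/4$ all scores are within $\sqrt{(d+\ln8)/(2nb)}$ of their means. Comparing the selected body with an optimal one proves the claim. ∎

## Appendix C. Proofs of the Upper Bounds

**Lemma 7.** *Let $a$ be nonnegative, with $p_1(a)\le S$ and $t=\max a$, and let $w=\sqrt{S/(\mu k)}$. Let $\hat F$ be the average of $n_0$ independent copies of a random polynomial $W$ in $1/z$ with constant term $1$. Suppose that, for $\operatorname{Re}z>t$,*
$$
\mathbb EW(z)=F_a(z),\qquad\mathbb E|W(z)|^2\le|F_a(z)|^2\prod_y\Big(1+\frac{a_y}{\mu|z-a_y|^2}\Big). \tag{6}
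$$
*Then, with probability at least $15/16$,*
$$\sup_{\operatorname{Re}z\ge t+2w}|\hat F(z)/F_a(z)-1|\le2\sqrt{e^k/n_0}.$$

*Proof.* The function $D=\hat F/F_a-1$ is rational, has no pole in $\operatorname{Re}z>t$, and vanishes at infinity. Cauchy's formula on the line $\operatorname{Re}z=t+w$, followed by the Cauchy–Schwarz inequality, gives
$$\sup_{\operatorname{Re}z\ge t+2w}|D(z)|^2\le\frac1{4\pi w}\int_{\mathbb R}|D(t+w+\mathrm ix)|^2dx.$$
On that line, $|z-a_y|^2\ge w^2+x^2$. By (6) and convexity of the exponential,
$$
\mathbb E|D(t+w+\mathrm ix)|^2\le\frac1{n_0}\Big(\exp\frac{kw^2}{w^2+x^2}-1\Big)\le\frac{e^k}{n_0}\cdot\frac{w^2}{w^2+x^2}.
$$
Thus the expected supremum of $|D|^2$ is at most $e^k/(4n_0)$. Markov's inequality finishes the proof. ∎

**Lemma 8.** *Consider a cell with class masses $a$. Let $S$ be the least element of $\{1/K,\dots,1\}$ with $S\ge p_1(a)$. With probability at least $3/4$, Steps 1 and 2 estimate $\max a$ with error at most*
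$$C\,\frac{\ln^2k}{k^2}\,t_0,\qquad\text{where } t_0=\min\{S/k,\ w_S\}.$$

*Proof.* **The true vector is accepted.** The probability that some Poisson draw exceeds $b$ is at most
$$n_0(e\mu/b)^b\le B^{94k-b/2}\le1/16.$$
Outside this event, the data agree with an experiment in which the $N_y$ are independent $\mathrm{Poisson}(\mu a_y)$ variables.

In that experiment (6) holds with equality. By Lemma 7, $(S,a)$ satisfies (2) with probability at least $15/16$. The fourth central moment of a Poisson variable gives
$$\mathbb E\max_y|N_y/\mu-a_y|^4\le\sum_y\Big(\frac{3a_y^2}{\mu^2}+\frac{a_y}{\mu^3}\Big).$$
So $(S,a)$ also satisfies (3) with probability at least $15/16$.

With probability at least $13/16$, then, $(S,a)$ is accepted, and the selected candidate $(S',a')$ has $S'\le S$. Both vectors have sum at most $S$, and both satisfy (2) and (3) with parameter $S$.

The rest of the argument is deterministic and symmetric in $a$ and $a'$. Name them so that $\max a=t$ and $\max a'=t-\Delta$, with $\Delta>0$. Put $w=w_S$ and $m=\lceil S/t\rceil$, so that $\Delta\le t\le2S/m$.

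**Two easy cases.** Suppose $m\ge k^{10}$. Then $\Delta\le2S/k^3$. If $\mu S\ge m$, then (3) gives
$$\Delta\le4\sqrt{S/\mu}\,\big(3t/S+1/(\mu S)\big)^{1/4}\le7\sqrt{S/\mu}\;m^{-1/4}.$$
If $\mu S<m$, the same bound follows from $\Delta\le2S/m$. Hence $\Delta\le7w/k^2$ as well, and so $\Delta\le 7t_0/k^2$.

If $t\le t_0/k^2$, the claim is immediate. From now on, assume $m<k^{10}$ and $t>t_0/k^2$.

**From polynomials to power sums.** Pad $a$ and $a'$ with zeros to equal length, and let $z_0=t+3w$. On the disc $|z-z_0|\le w$, condition (2) gives $|F_a/F_{a'}-1|\le4\eta\le1/2$. Hence $|\log(F_a/F_{a'})|\le8\eta$ there.

Set $u_y=w/(z_0-a_y)$, and define $u'$ from $a'$ in the same way. Cauchy's estimate for the Taylor coefficients of the logarithm at $z_0$ gives
$$|p_i(u)-p_i(u')|\le8i\eta\qquad(i\ge1).$$
Now set
$$v_y=\frac{3wa_y}{t(z_0-a_y)}=\frac{3z_0}t\,u_y-\frac{3w}t,$$
and define $v'$ in the same way. Then $0\le v_y\le a_y/t$ and $0\le v'_y\le a'_y/t$. In particular $p_1(v')\le m$, while $\max v=1$. The binomial theorem gives
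$$|p_i(v)-p_i(v')|\le8i\eta\,(3+12w/t)^i\le8\eta\,(6+24w/t)^i. \tag{7}$$

Let $\xi=1-\max v'$. A direct calculation gives $\xi=\dfrac{\Delta(t+3w)}{t(\Delta+3w)}$. Therefore
$$\Delta\le t\xi,\qquad\text{and}\qquad\Delta\le6w\xi\ \text{ if }\xi\le\tfrac12. \tag{8}$$

**Applying Lemma 5.** Let $r=\max\{1,t_0/t\}\le k^2$, and let $k'=\lceil k/\sqrt r\rceil$. Then $k'\le\min\{k,2k/\sqrt r\}$, which implies $r^{k'}\le5^k$. Since $S\ge1/K$,
$$w/t_0=\max\{1,\sqrt{k/(\mu S)}\}\le B/600.$$
Consequently,
$$(6+24w/t)^{k'}\le(30\,rw/t_0)^{k'}\le(B/4)^k.$$
For $i\le47k'$, the right side of (7) is thus at most $16e^{k/2}4^{-47k}\le2^{-40k'}$. Lemma 5 yields
$$\xi\le\frac{2\ln^2(4m)}{k'^2}\min\{1,m/k'\}.$$
Here $\ln(4m)\le11\ln k$.

If $r>1$, then (8) gives $\Delta\le2tr\ln^2(4m)/k^2=2t_0\ln^2(4m)/k^2$.

If $r=1$, then $k'=k$, and $\xi\le1/2$ because $k\ge200$. The two bounds in (8) give
$$\Delta\le\frac{4S}k\cdot\frac{\ln^2(4m)}{k^2}\qquad\text{and}\qquad\Delta\le12w\,\frac{\ln^2(4m)}{k^2}.$$
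Together these prove the claim. ∎

### Upper bound in Theorem 1

Let $L=\ln n$ and $k=\lfloor10^{-5}\kappa\rfloor$. If $k<200$, then $\kappa$ is bounded. Proposition 3 and the trivial bound $1$ give $\mathcal E\lesssim\min\{1,\sqrt{K/b}\}$, which is enough.

Otherwise,
$$k\le2\cdot10^{-5}\min\{b,\ L/\ln(e+KL/b)\}.$$
Thus $k\le b/200$ and $k\le L$. Also $\ln B\le14\ln(e+KL/b)$, so $n_0\le n^{1/4}$. Step 3 uses at most $12(K+d)\le12\sqrt n$ repetitions. Since $L\ge200$, the $n$ available batches suffice.

By Hoeffding's inequality, each median violates the bound of Lemma 8 with probability at most $e^{-d}/(4K)$. With probability at least $3/4$, none does.

For any body, the numbers $S_j$ of its cells satisfy $\sum_jS_j\le2$ and $\sum_j\sqrt{S_j}\le\sqrt{2K}$. Its risk is therefore estimated within
$$C\,\frac{\ln^2k}{k^3}\min\Big\{1,\sqrt{BkK/b}\Big\}.$$
If $kK\le b$, then $B$ is bounded by an absolute constant. If $kK>b$, the minimum is $1$ with or without $B$. So $B$ can be dropped. Since $k\asymp\kappa$ and $k\le L$, the upper bound follows. ∎

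### Upper bound in Theorem 2

Let $b\ge c$ and $\mu=\lfloor b/c\rfloor$, and fix a cell. Without subsampling, define
$$W(z)=\sum_{i=0}^c\frac{(-1/z)^i\,e_i(N)}{b(b-1)\cdots(b-i+1)},$$
where $e_i(N)$ is the $i$th elementary symmetric polynomial of the counts. The learner can compute $W$.

To check (6), assign to each class $y$ its own $\mu$ positions in the batch, disjoint across classes. Let $\hat a_y$ be the fraction of those positions that fall in the cell and have class $y$. The $\hat a_y$ are independent, with mean $a_y$ and variance at most $a_y/\mu$. Hence $\prod_y(1-\hat a_y/z)$ satisfies (6). By exchangeability, its conditional expectation given the counts is $W(z)$. By Jensen's inequality, $W$ satisfies (6) too.

Apply Lemma 7 with $S=k=1$, so that $w=\mu^{-1/2}$, and put $\eta=2\sqrt{e/n_0}$. Return the maximum of any $a'\in[0,1]^c$ that satisfies (2) with these values. With probability at least $15/16$, the true vector is one such choice.

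Name the two vectors so that $\max a=t$ and $\max a'=t-\Delta$, with $\Delta\ge0$. Put $z_0=t+3w$ and
$$q(z)=\frac{\prod_y(z-a_y)-\prod_y(z-a'_y)}{\prod_y(z_0-a'_y)}.$$
If $\eta\le1/2$, then $|q|\le4\eta(4/3)^c$ on the disc $|z-z_0|\le w$. Since $\deg q\le c$, tripling the radius multiplies this bound by at most $3^c$. Evaluating at $z=t$ gives
$$\Big(\frac\Delta{\Delta+3w}\Big)^c\le|q(t)|\le4^{c+1}\eta .$$
Once $4\eta\le8^{-c}$, it follows that
$$\Delta\le24w(4\eta)^{1/c}\lesssim\sqrt{c/b}\;n_0^{-1/(2c)}.$$

Now use Step 3 with $n_0=\lfloor n/\lceil8(d+\ln4K)\rceil\rfloor$. This proves the bound when $n$ exceeds a constant depending on $c$, $K$ and $d$. Proposition 3 covers smaller $n$. ∎

## Appendix D. Proofs of the Lower Bounds

Write $\operatorname{osc}f=\max f-\min f$.

**Lemma 9.** *Let $f_1,f_2:[m]\to[-1,1]$ have mean zero, and suppose that*
$$\sum_yf_1(y)^if_2(y)^j=\sum_yf_1(y)^jf_2(y)^i\qquad\text{whenever }i+j\le k. \tag{9}$$
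*Let $G\ge1$ be an integer and $0<\rho\le1/2$. Suppose that $b\le k$, or that*
$$nG\Big(\frac{15\,b\rho^2}{G(k+1)}\Big)^{k+1}\le\frac1{32}. \tag{10}$$
*Then there are two bodies with $2G$ cells and two distributions with $Gm$ classes for which the following holds. Every learner has, under one of the distributions and with probability at least $3/8$, excess risk at least*
$$\frac{\rho}{4m}\,|\operatorname{osc}f_1-\operatorname{osc}f_2|.$$
*If $b\le k$, the two distributions give a batch the same law.*

*Proof.* An input is $(g,x)\in[G]\times\{\pm1\}^2$, and its class has the form $(g,y)$ with $y\in[m]$. Under $P$, the index $g$ is uniform. Independently, $(x,y)$ has density $1+u(x,y)$ with respect to the uniform law, where
$$u(x,y)=\tfrac\rho2\big(x_1f_1(y)+x_2f_2(y)\big).$$
Define $P'$ by exchanging $f_1$ and $f_2$. The bodies are $h_i(g,x)=(g,x_i)$ for $i=1,2$. By (1),
$$1-R_P(h_i)=\frac1m+\frac{\rho\operatorname{osc}f_i}{4m},$$
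and the two values are exchanged under $P'$. It suffices to show that the laws of the data are within total variation distance $1/4$.

We give the learner more information. For each batch and each $g$, reveal the values $y$ after renaming them by a fresh uniform permutation of $[m]$. The sufficient labels are a function of these data.

Condition on all the indices $g$, whose law is the same under $P$ and $P'$. The $nG$ blocks of examples that share a batch and an index are then independent. With respect to the uniform law, a block of $M$ examples has density
$$
\Lambda=\sum_{J\subseteq[M]}A_J,\qquad A_J=\mathbb E_\pi\prod_{i\in J}u(x_i,\pi(y_i)),
$$
where $\pi$ is a uniform permutation. Define $\Lambda'$ and $A'_J$ from $P'$ in the same way.

Each $A_J$ is an average over assignments of distinct elements of $[m]$ to the distinct values among the $y_i$, $i\in J$. By inclusion–exclusion over coincidences, it is a polynomial in the sums in (9) of order at most $|J|$. So $A_J=A'_J$ whenever $|J|\le k$. This settles the case $b\le k$.

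In general, the functions $A_J-A'_J$ are orthogonal for different $J$, because $u$ is odd in $x$. Each is bounded by $2\rho^{|J|}$.

Next, $\mathbb E_\pi u(x,\pi(y))=0$, and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. Jensen's inequality therefore gives $\Lambda,\Lambda'\ge e^{-M\rho^2}$. The Kullback–Leibler divergence of a block is at most its $\chi^2$ divergence, and hence at most
$$4e^{M\rho^2}\sum_{j>k}\binom Mj\rho^{2j}.$$

Put $\sigma=b\rho^2/G$. The size $M$ is binomial with parameters $b$ and $1/G$, so
$$
\mathbb E\Big[\binom Mje^{M\rho^2}\Big]=\binom bj\Big(\frac{e^{\rho^2}}G\Big)^j\Big(1+\frac{e^{\rho^2}-1}G\Big)^{b-j}\le\frac{(2b/G)^j}{j!}\,e^{2\sigma}.
$$
Condition (10) implies $\sigma\le(k+1)/15$. The total divergence is therefore at most
$$
4nG\,e^{4\sigma}\frac{(2\sigma)^{k+1}}{(k+1)!}\le4nG\Big(\frac{2e^2\sigma}{k+1}\Big)^{k+1}\le\frac18 .
$$
Pinsker's inequality completes the proof. ∎

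### Lower bound in Theorem 1

Let $L=\ln n$ and $\theta=KL/b$, and take
$$k=\lceil45\kappa\rceil,\qquad G=\lfloor K/2\rfloor\ge K/3,\qquad\rho=\tfrac12\min\{1,\sqrt\theta\}.$$

Let $u,v\in[0,1]^N$ be given by Lemma 6, and put $m=2N\le18k$. Let $f_1$ and $f_2$ be the vectors $(u,0,\dots,0)$ and $(0,\dots,0,v)$ of length $m$, each minus their common mean. Condition (9) holds before centering, and subtracting the same constant from both vectors preserves it. Moreover,
$$\operatorname{osc}f_1-\operatorname{osc}f_2=\max u-\max v\ge\frac{\ln^2(2k)}{6k^2}.$$

If $\kappa=2+b$, then $b\le k$. Otherwise $k\ge45L/\ln(e+\theta)$, and
$$
\frac{15\,b\rho^2}{G(k+1)}\le\frac{\ln(e+\theta)}{4\max\{1,\theta\}}\le\frac{\ln(e+\theta)}{e+\theta}\le(e+\theta)^{-1/2}.
$$
The $(k+1)$st power of this quantity is at most $n^{-22}$. Since $G\le n$ and $n\ge9$, condition (10) holds.

In both cases, Lemma 9 gives $\mathcal E\gtrsim\rho\ln^2(2k)/k^3$, which has the required order. The construction uses $Gm=O(K\kappa)$ classes. ∎

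### Lower bounds in Theorem 2

For $m\ge2$, put $\varphi=\pi/(2m)$ and
$$f_1(y)=\cos(2\pi y/m),\qquad f_2(y)=\cos(2\pi y/m+\varphi).$$
Both have mean zero. For $i+j<m$, the average of $\cos^i\omega\,\cos^j(\omega+\varphi)$ over the angles $2\pi y/m$ equals its average over the circle. The substitution $\omega\mapsto-\omega-\varphi$ shows that this average is symmetric in $i$ and $j$. So (9) holds with $k=m-1$.

We have $\operatorname{osc}f_2=2\cos\varphi$. The oscillation of $f_1$ is $2$ for even $m$ and $2\cos^2\varphi$ for odd $m$. In both cases,
$$|\operatorname{osc}f_1-\operatorname{osc}f_2|\ge2\cos\varphi\,(1-\cos\varphi)\ge m^{-2}.$$

Apply Lemma 9 with $G=1$.

If $b<c$, take $m=b+1$ and $\rho=1/2$. This gives excess risk at least $1/(8(b+1)^3)$.

If $b\ge c$, take $m=c$ and $\rho^2=(32n)^{-1/c}/(15b)$. Then (10) holds, and the excess risk is at least $\rho/(4c^3)$. ∎

## Appendix E. Proof of Proposition 4

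**Part 1.** Fix a cell, with class masses $a$ under $P$ and $a'$ under $P'$. For each $i\le b$, choose a connected subgraph with $i$ vertices. Under $P$, the probability that all its vertices lie in the cell and all its edges say "same" is $p_i(a)$. Hence $p_i(a)=p_i(a')$ for $i\le b$.

Let $s=p_1(a)$. By symmetry, assume $t=\max a>t'=\max a'$. We claim that
$$t-t'\le C\,\frac{\ln^2b}{b^3}\,(s-t'). \tag{11}$$
For $b<94$ this is trivial, because $t\le s$. So assume $b\ge94$.

Suppose first that $t'\ge3s/4$. Equality of the $b$th power sums gives
$$b\,t'^{\,b-1}(t-t')\le t^b-t'^{\,b}\le(s-t')^b.$$
Thus $t-t'\le3^{1-b}(s-t')$, which implies (11).

Suppose instead that $t'<3s/4$, so that $s\le4(s-t')$. Apply Lemma 5 to $a/t$ and $a'/t$, with $k=\lfloor b/47\rfloor\ge2$ and $m=\lceil s/t\rceil$. Since $t\le2s/m$,
$$t-t'\le\frac{4s\ln^2(4m)}{k^2\max\{m,k\}}\le\frac{4s\ln^2(4k)}{k^3}.$$
The last step uses that $\ln^2(4m)/m$ decreases for $m\ge2$. This proves (11).

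Finally, sum (11) over the cells. The terms $s-t'$ add up to at most $R_P(h)+R_{P'}(h)$.

**Part 2.** Use the construction in the lower bound of Theorem 1, with $k=b$, $G=1$ and $\rho=1/2$. By Lemma 9, the two distributions give the same law to every batch of size at most $b$. They rank the two bodies oppositely, with a margin $\gtrsim\ln^2b/b^3$.

Give each distribution weight $\alpha$. Put the remaining mass on one new input, which has its own class and its own cell in both bodies. This multiplies all risks by $\alpha$. Conditionally on which vertices receive the new input, the components are independent, and each has the same law under both distributions. The resulting distributions are therefore equivalent. ∎
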